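# Non-Differential Annotation Error by Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for coder mistakes in text annotations usually assume that the mistakes are non-differential, meaning that they depend on a text only through its true label. The assumption fails once some texts are harder to code than others. I ask whether the way annotations are collected can make it true. Suppose that coders are drawn at random from a pool whose most common answer to each text is correct. A protocol is *exact* if the label it returns has the same known confusion matrix for every text. When the number $N$ of coders per text is drawn in advance and the correct answer leads by a fixed margin, an informative exact protocol exists if and only if $\sum_m m^{-3/2}\{-\log \mathbb P(N\ge m)\}^{1/2}<\infty$. When this series diverges, every exactly similar test of no effect has power equal to its size. Exactness is nevertheless cheap on average. As the error rate $\eta$ tends to zero, exact protocols match the first-order cost of the best ordinary voting rules, both preassigned and sequential. In the sequential case no margin is needed. For binary labels with a known margin, the optimal additional cost over Wald's test is of order $\sqrt\eta\log(1/\eta)$ coders per text.

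## 1 Introduction

Statistical analyses of texts rest on human annotations, and human coders make mistakes. The Surrogate Representation Inference (SRI) framework of Nakamura (2025) deals with this through two kinds of assumptions. The first is that coders respond only to the text, which a researcher can enforce by blinding them. The second is that their errors are non-differential: given the true label, the annotations are independent of each other and of the text (Assumption 7 of that paper). Nakamura points out that the study design does not secure the second assumption, and proposes checking it against gold-standard labels.

In this paper, I ask whether a design can secure it. Annotations of an ambiguous speech will always be less reliable than annotations of a plain one. The researcher, however, controls how many coders read each text and how their answers become one label. The question is whether that label can have exactly the same error rate on every text when the difficulty of each text is unknown.

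No fixed number of coders can achieve this, but a random number can. For designs that draw the number of coders in advance, I characterize the distributions that work. A Poisson or geometric number of coders fails, and so does a number with tail $\exp\{-m/(\log m)^2\}$. A number with tail $\exp\{-m/(\log m)^{2+\epsilon}\}$ succeeds for every $\epsilon>0$. I then determine the expected cost of exact labels, for preassigned and for sequential designs.

Section 2 gives an example in which uneven difficulty creates a spurious effect. Section 3 sets up the problem and treats preassigned designs. Section 4 treats sequential designs, and Section 5 concludes. The proofs are in the Appendix.

**Related Literature.** Latent-class corrections go back to Dawid and Skene (1979). Recent semiparametric versions include Nakamura (2025), Guo et al. (2026), and Egami and Shin (2026). They assume conditional independence of the measurements given the true label, and possibly given observed covariates. Unobserved difficulty violates such assumptions.

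A second literature allows unobserved difficulty and estimates the share of items whose majority answer takes a given value. Lee and Valiant (2021) study adaptive sampling under a margin, and Lin et al. (2026) obtain minimax rates with a fixed number of answers per item. For a mean, random truncation (Rhee and Glynn, 2015) offers unbiased real-valued estimates, which are generally unbounded. These methods do not return a label with a prescribed confusion matrix.

An exact protocol is a Bernoulli factory for a step function. For two categories, its bare existence follows from Keane and O'Brien (1994). Nacu and Peres (2005) build fast adaptive factories for analytic functions. They also show that exponential tails on an interval force analyticity, which already excludes preassigned designs with exponential tails. Koskela et al. (2025) give a factory whose number of tosses is drawn in advance, and Huber (2016) gives a linear factory that I use as a subroutine. Dughmi et al. (2017) use factories in a similar spirit, to make approximate incentive guarantees exact.

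The statistical precedent is the pair of results by Dantzig (1940) and Stein (1945). A nontrivial test of a normal mean cannot have power free of the variance at a fixed sample size, but it can at a random one. Text difficulty plays the part of the variance here. My benchmarks for cost are the optimal rules that merely bound the error (Wald and Wolfowitz, 1948; Shah et al., 2020; Jain et al., 2022).

**Contribution of this paper.** First, Theorem 1 gives a necessary and sufficient condition on a preassigned design, with no regularity assumption on its tail. To my knowledge, this boundary was not known for Bernoulli factories either. Second, Theorems 2 and 4 show that exact protocols attain the optimal first-order constants of ordinary protocols, for any number of categories. The sequential result rests on Theorem 3, which shows that about two coders per text are necessary and sufficient when coders are nearly perfect and the target error is small. Third, Theorem 5 determines the order of the remaining cost in the binary case.

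## 2 Motivating Example: A Partisan Gap Produced by Difficulty

Nakamura (2025) compares the tone of congressional speeches on immigration across parties. Consider a stylized version with a binary tone, in which half of each party's speeches are positive. The true partisan gap is zero.

Coders mislabel each speech of party 0 with probability $0.09$. Party 1 states its positive views plainly and its negative views obliquely, so coders mislabel these with probabilities $0.01$ and $0.19$. Two coders read each speech independently and are blind to party.

In party 1, a coder reports a positive tone with probability $0.59$. The two coders disagree with probability
$$0.01\times0.99+0.19\times0.81=2\times0.09\times0.91 .$$
These two numbers determine the table of their answers. The same table arises when the error rate is $0.09$ on every speech and a share $25/41$ of the speeches is positive. The joint distribution of party and annotations is therefore exactly that of a non-differential model with a gap of $25/41-1/2\approx0.11$.

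Majority voting shrinks the spurious gap exponentially in the number of coders. To make it negligible against the sampling error of $n$ annotated speeches, that number must grow like $\log n$. The protocols below remove the gap with an expected number of coders that does not depend on $n$.

## 3 The Proposed Methodology with Preassigned Coders

### 3.1 Assumptions, quantity of interest, and identification

Each unit has a binary predictor $T$, a text $\boldsymbol Y$ and controls $\boldsymbol Z$. The text space has at least two elements. The true label is $L=g_L(\boldsymbol Y)\in\{0,\dots,K-1\}$, where $K\ge2$. Annotated units are sampled independently from the population. As in Nakamura (2025), the target is
$$\Psi_t=\mathbb E\bigl[\mathbb E[L\mid T=t,\boldsymbol Z]\bigr],$$
with $\mathbb P(T=t\mid\boldsymbol Z)>0$. I replace non-differential error with two assumptions.

**Assumption 1 (Random Coders).** *Given $(T,\boldsymbol Y,\boldsymbol Z)$, the annotations $X_1,X_2,\dots$ of a text are independent draws from a probability vector $p(\boldsymbol Y)$, independently across units.*

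This describes coders who are sampled independently from a large pool, work separately, and see only the text.

**Assumption 2 (Correct Plurality).** *For every text, $p_L(\boldsymbol Y)>p_c(\boldsymbol Y)$ for all $c\ne L$.*

The map $p(\cdot)$ is otherwise arbitrary. If the concept of interest is defined as the pool's most common answer, Assumption 2 only excludes ties.

Let $\Theta_0$ be the set of probability vectors with a unique largest coordinate, and let $\ell(p)$ be the index of that coordinate. For a margin $\gamma\in(0,1)$, let
$$\Theta_\gamma=\{p\in\Theta_0:\ p_{\ell(p)}-p_c\ge\gamma\text{ for all }c\ne\ell(p)\}.$$
Write $\mathbf e_c$ for the point mass at $c$.

A *protocol* on $\Theta\subseteq\Theta_0$ reads annotations one at a time and may use independent randomness. It stops after $N$ annotations and returns a label $V$, with $N$ almost surely finite for each $p\in\Theta$. It is *preassigned* if $N$ is drawn before any annotation is read.

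**Definition 1 (Accurate and Exact Protocols).** *Let $0<\eta<1-1/K$ and $\kappa=1-K\eta/(K-1)$. A protocol is $\eta$-accurate on $\Theta$ if $\mathbb P_p(V\ne\ell(p))\le\eta$ for all $p\in\Theta$. It is exact at level $\eta$ on $\Theta$ if*
$$\mathbb P_p(V=c)=\kappa\,\mathbf 1\{c=\ell(p)\}+\frac{1-\kappa}{K}\qquad\text{for all }c\text{ and all }p\in\Theta. \tag{1}$$

An exact protocol errs with probability $\eta$ on every text. It can be *diluted* to any larger level. If its parameter is $\kappa_0>\kappa$, run it with probability $\kappa/\kappa_0$ and otherwise return a uniform category.

**Proposition 1 (Identification by Design).** *Under Assumptions 1 and 2, let $V$ come from a protocol that is exact on a set containing every $p(\boldsymbol Y)$. Then $V\perp\!\!\!\perp(T,\boldsymbol Y,\boldsymbol Z)\mid L$, and labels from separate runs are independent given $L$. The bounded surrogate outcome*
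$$M=\frac{V-(1-\kappa)(K-1)/2}{\kappa}$$
*satisfies $\mathbb E[M\mid T,\boldsymbol Y,\boldsymbol Z]=L$, so that $\Psi_t=\mathbb E[\mathbb E[M\mid T=t,\boldsymbol Z]]$.*

The proof is in Appendix S1. The non-differential assumption of SRI thus holds for the constructed labels, and their confusion matrix is known. Moreover, $T\perp\!\!\!\perp L$ implies $T\perp\!\!\!\perp V$. A permutation test on $(T,V)$ is then valid in finite samples, even if $T$ changes the style and difficulty of the texts.

### 3.2 Which designs work, and what they cost

Fix a distribution for the number $N$ of coders assigned to a text. These numbers are drawn independently across texts and independently of the data. Put
$$h(m)=-\log\mathbb P(N\ge m)\in[0,\infty].$$
A *population* consists of a distribution of $(T,\boldsymbol Y,\boldsymbol Z)$ and a map $p(\cdot)$ into $\Theta_\gamma$, with $L=\ell(p(\boldsymbol Y))$. A statistic may be randomized and may use all the texts, structured variables and annotations in the sample.

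**Theorem 1 (Characterization of Designs).** *Fix $K\ge2$ and $\gamma\in(0,1)$. The following are equivalent.*

*(a) The design satisfies*
$$\sum_{m\ge1}\frac{\sqrt{h(m)}}{m^{3/2}}<\infty. \tag{2}$$

*(b) Some protocol that reads at most the $N$ assigned annotations is exact on $\Theta_\gamma$ at some level $\eta<1-1/K$.*

*(c) For some sample size, a bounded statistic is unbiased for $\mathbb E[L]$ in every population.*

*(d) For some sample size, a test of $T\perp\!\!\!\perp L$ has the same rejection probability in every null population and a larger one in some other population.*

The proof is in Appendix S2. The criterion depends on neither $K$ nor $\gamma$. If $h(m)\asymp m/(\log m)^\beta$, it holds exactly when $\beta>2$. Parts (c) and (d) show that when it fails, modelling the texts or pooling information across them cannot restore these exact guarantees.

Condition (2) marks the failure of quasi-analyticity, in the tradition of Denjoy, Carleman and Beurling (see Koosis, 1988). An error probability that is constant on easy texts has to change somewhere on the way to texts with another label. Roughly, the event that about $m$ coders are assigned lets such a change occur over a range of $p$ of length $\sqrt{h(m)/m}$. The series adds these lengths over dyadic $m$. When the total is infinite, no change is possible.

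Theorem 1 asks only for a label that beats chance. The next result gives the cost of an accurate one.

**Theorem 2 (Cost of Preassigned Protocols).** *Fix $K\ge2$ and $\gamma\in(0,1)$. As $\eta\to0$, the infimum of $\mathbb E[N]$ over preassigned protocols that are exact at level $\eta$ on $\Theta_\gamma$ is*
$$(2+o(1))\,\frac{\log(1/\eta)}{\log\{1/(1-\gamma^2)\}}.$$
*The same formula holds for preassigned protocols that are only $\eta$-accurate.*

The proof is in Appendix S3. The exact protocol takes a plurality vote on most texts. A random fraction of order $\eta$ goes to a correction step, which supplies on each text precisely the error that the vote lacks.

## 4 Extension: Sequentially Recruited Coders

I now let the decision to recruit another coder depend on earlier answers.

### 4.1 Any number of categories

I begin with coders who are nearly always right, so that $p$ lies in $\Gamma_\delta=\{p:\max_cp_c\ge1-\delta\}$.

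**Theorem 3 (Two Coders).** *There is a constant $C_K\ge 3$ with the following property. Let $0<\delta<1/C_K$ and $C_K\delta^2\le\eta<1-1/K$. Then*
$$2\kappa\ \le\ \inf\ \sup_{p\in\Gamma_\delta}\mathbb E_p[N]\ \le\ (2+C_K\delta)\,\kappa,$$
*where the infimum is over protocols that are exact at level $\eta$ on $\Gamma_\delta$.*

The proof is in Appendix S4. When $\delta\le\eta$, one coder is already $\eta$-accurate, so the second is needed purely for exactness. The same two coders, however, can also square the error rate. This removes the factor of two when each "coder" is itself a protocol whose cost is logarithmic in its error.

Let $D(p)=\inf\{\mathrm{KL}(p\,\|\,q):q\in\Theta_0,\ \ell(q)\ne\ell(p)\}$.

**Theorem 4 (Optimal Cost without a Margin).** *For every $\eta\in(0,1-1/K)$, there is a protocol that is exact at level $\eta$ on all of $\Theta_0$. These protocols can be chosen so that, for every $p\in\Theta_0$ with positive entries,*
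$$\lim_{\eta\to0}\frac{\mathbb E_p[N]}{\log(1/\eta)}=\frac1{D(p)}.$$
*No family of $\eta$-accurate protocols on $\Theta_0$ has a smaller lower limit at any such $p$.*

The proof is in Appendix S5. Sequential recruitment is essential here. The output distribution of a preassigned protocol is continuous on the whole simplex, so it cannot satisfy (1) on $\Theta_0$.

### 4.2 The additional cost for binary labels

Let $K=2$ and fix $\gamma\in(0,1)$. Write $\mathsf C_{\le}(\eta)$ for the infimum of $\sup_{p\in\Theta_\gamma}\mathbb E_p[N]$ over $\eta$-accurate protocols. Write $\mathsf C_{=}(\eta)$ for the same infimum over protocols that are exact at level $\eta$. The first is attained by Wald's rule, which stops when one answer leads by a threshold, randomized between two adjacent thresholds.

**Theorem 5 (Price of Exactness).** *There are positive constants $c_\gamma$ and $C_\gamma$ such that, for all sufficiently small $\eta$,*
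$$c_\gamma\sqrt\eta\,\log(1/\eta)\ \le\ \mathsf C_{=}(\eta)-\mathsf C_{\le}(\eta)\ \le\ C_\gamma\sqrt\eta\,\log(1/\eta).$$

The proof is in Appendix S6. Both costs grow like $\log(1/\eta)$, while their difference tends to zero.

The lower bound has a simple source. Wald's rule errs only after misleading annotations, and these become rarer as a text gets easier. To keep its error constant, an exact protocol must sometimes return the wrong label after unusually convincing annotations, and it has to pay for collecting them.

## 5 Conclusion

Non-differential error can be produced by the annotation design, provided that the pool's most common answer is correct. For preassigned designs under a margin, condition (2) decides whether this is possible. For small error rates, the expected cost matches that of ordinary aggregation to first order.

Several limitations remain. No protocol here repairs a misreading shared by most of the pool. Exactness requires an unbounded number of coders, and a cap of $m$ coders can change the output distribution by up to $\mathbb P_p(N>m)$ in total variation. The guarantee also concerns $V$ alone, so selecting texts by their number of annotations destroys it. Finally, I have not optimized the constants in the correction steps, and the sharp constant in Theorem 5 is not determined.

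## References

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.

Dantzig, G. B. (1940). On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. *Ann. Math. Statist.* 11.

Dawid, A. P., and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.

Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.

Egami, N., and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Proximal causal inference for hidden outcomes. arXiv:2605.09849.

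Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.

Jain, S. A., et al. (2022). PAC mode estimation using PPR martingale confidence sequences. *AISTATS*.

Keane, M. S., and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Koskela, J., Karvonen, T., Łatuszyński, K., and Spanò, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

Lee, J. C. H., and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Lin, W., He, R., Liang, P., and Chen, J. (2026). Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663.

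Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.* 129.

Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Nakamura, K. (2025). Surrogate representation inference for text and image annotations. arXiv:2509.12416.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rhee, C.-H., and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Shah, D., Choudhury, T., Karamchandani, N., and Gopalan, A. (2020). Sequential mode estimation with oracle queries. *AAAI*.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16.

Wald, A., and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* 19.

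# Appendix

## S1 Proof of Proposition 1 and Two Lemmas

**Proof of Proposition 1.** By (1), the distribution of $V$ given $(T,\boldsymbol Y,\boldsymbol Z)$ depends only on $L$. Separate runs are independent given $(T,\boldsymbol Y,\boldsymbol Z)$, so their joint conditional distribution is a product that depends only on $L$. Finally, (1) gives $\mathbb E[V\mid T,\boldsymbol Y,\boldsymbol Z]=\kappa L+(1-\kappa)(K-1)/2$. ∎

The first lemma is a form of the Poisson estimator (see Beskos et al., 2006).

**Lemma S1 (Poisson Estimator).** *Let $v\in\mathbb C^K$, $\lambda>0$, and $\rho\ge\max\{1,\max_c|1+v_c/\lambda|\}$. Draw $J\sim\mathrm{Poisson}(\lambda\rho)$ independently of the annotations, and put*
$$\mathcal E=\rho^{-J}\prod_{j\le J}(1+v_{X_j}/\lambda).$$
*Then $|\mathcal E|\le1$ and $\mathbb E_p[\mathcal E]=\exp\{v\cdot p-\lambda(\rho-1)\}$.*

**Proof.** The bound is immediate. The mean is $e^{-\lambda\rho}\sum_m(\lambda+v\cdot p)^m/m!$. ∎

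For $v=i\xi$ with $\xi\in\mathbb R^K$ and $t=\|\xi\|_\infty\le\lambda$, I always take $\rho=(1+t^2/\lambda^2)^{1/2}$. Then
$$\rho\le\sqrt2,\qquad\lambda(\rho-1)\le t^2/(2\lambda). \tag{S1}$$

For a vector $U\in\mathbb R^K$, let $\bar U$ be the average of its coordinates.

**Lemma S2 (Correction).** *Suppose that a protocol has output distribution $Q(p)$. Suppose that $U$ is computed from annotations, $|U_c|\le b<1/(2K)$, and $\mathbb E_p[U]=\mathbf e_{\ell(p)}-Q(p)$ on $\Theta$. Put $\epsilon=2Kb$. With probability $1-\epsilon$, run the protocol. Otherwise compute $U$ and return $c$ with probability*
$$1/K+(1-\epsilon)(U_c-\bar U)/\epsilon .$$
*The resulting protocol is exact on $\Theta$ with $\kappa=1-\epsilon$, and its level is at most $\epsilon$.*

**Proof.** Since $|U_c-\bar U|\le\epsilon/K$, the displayed numbers form a probability vector. Also $\mathbb E_p[\bar U]=0$. The probability of returning $c$ is therefore
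$$(1-\epsilon)Q_c+\epsilon/K+(1-\epsilon)(\mathbf 1\{c=\ell(p)\}-Q_c),$$
which is (1). ∎

## S2 Proof of Theorem 1

### Step 1: (a) implies (b)

The plan is to smooth the indicator of each category and estimate each Fourier frequency by Lemma S1. Constants $C$ may depend on $K$, $\gamma$ and the design.

*Assigning a sample size to each frequency.* The function $h$ is nondecreasing. By (2), it is finite and $h(m)=o(m)$. Put
$$h_j=1+h(5\cdot2^j),\qquad t_j=(2^jh_j)^{1/2}.$$
Grouping the terms of (2) dyadically gives $\sum_jt_j/2^j<\infty$. Choose $j_0$ such that $t_{j+1}\le2^j$ for all $j\ge j_0$. For $t\in[t_j,t_{j+1})$ with $j\ge j_0$, set
$$\lambda(t)=2^j,\qquad\omega(t)=\max\{h_j,\ t^2/2^{j+1}\}.$$
For $0\le t<t_{j_0}$, use the same formulas with $j=j_0$. Then $\omega$ is continuous and nondecreasing, and
$$t\le\lambda(t),\qquad \frac{t^2}{2\lambda(t)}\le\omega(t),\qquad h(5\lambda(t))\le\omega(t). \tag{S2}$$
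Moreover,
$$\int_{t_j}^{t_{j+1}}\frac{\omega(t)}{t^2}\,dt\le\frac{h_j}{t_j}+\frac{t_{j+1}}{2^{j+1}}=\frac{t_j}{2^j}+\frac{t_{j+1}}{2^{j+1}}.$$
Hence $\Omega(t)=2\omega(t)+(K+1)\log(1+t)$ satisfies $\int_1^\infty\Omega(t)t^{-2}dt<\infty$.

*Smoothing.* I use the classical infinite convolution, as in Ingham (1934). For integers $r\ge1$, let $u_r=\inf\{t\ge1:\Omega(t)\ge r\}$. Then
$$\sum_r\frac1{u_r}=\int_1^\infty\frac{\#\{r:u_r\le t\}}{t^2}\,dt\le\int_1^\infty\frac{\Omega(t)}{t^2}\,dt<\infty .$$
Choose $r_0$ with $\sum_{r>r_0}e/u_r<\gamma/2$. Let $R$ be the sum over $r>r_0$ of independent uniform variables on $[-e/u_r,e/u_r]$. Each $r$ with $u_r\le|t|$ contributes a factor of modulus at most $1/e$ to the characteristic function. Thus $|R|<\gamma/2$ and $|\mathbb E e^{itR}|\le Ce^{-\Omega(|t|)}$.

Let $\boldsymbol R$ consist of $K$ independent copies of $R$. Define
$$F_c(x)=\mathbb P(x+\boldsymbol R\in D_c),\qquad D_c=\{x\in[-1,2]^K:x_c>x_l\text{ for all }l\ne c\}.$$
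Then $F_c$ is continuous, and $F_c(p)=\mathbf 1\{c=\ell(p)\}$ on $\Theta_\gamma$. Fourier inversion gives
$$F_c(x)=\int a_c(\xi)e^{i\xi\cdot x}d\xi,\qquad|a_c(\xi)|\le Be^{-\Omega(\|\xi\|_\infty)}$$
for a constant $B$.

*Sampling.* Write $t=\|\xi\|_\infty$ and $\lambda=\lambda(t)$, and take $\rho$ as in (S1). For $m\ge5\lambda$, the exponential Markov inequality gives
$$\mathbb P(\mathrm{Poisson}(\lambda\rho)\ge m)\le e^{(e-1)\sqrt2\lambda-m}\le e^{-m/2}\le Ce^{-h(m)}.$$
For $m<5\lambda$, we have $h(m)\le\omega(t)$ by (S2). So for all $m\ge0$ this probability is at most $Ce^{\omega(t)-h(m)}$. By (S1) and (S2), there is a finite $A$ such that
$$\int e^{\lambda(\rho-1)-\Omega(t)}\,\mathbb P(\mathrm{Poisson}(\lambda\rho)\ge m)\,d\xi\le Ce^{-h(m)}\int\frac{d\xi}{(1+t)^{K+1}}\le A\,\mathbb P(N\ge m). \tag{S3}$$

By (S3) with $m=0$, the function $A^{-1}e^{\lambda(\rho-1)-\Omega(t)}$ has integral at most one. Draw $\xi$ from this sub-probability density, obtain $J$ and $\mathcal E$ from Lemma S1, and put
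$$U_c=\mathrm{Re}\{a_c(\xi)e^{\Omega(t)}\mathcal E\}.$$
With the remaining probability, put $J=0$ and $U=0$. Then $|U_c|\le B$ and $\mathbb E_p[U_c]=\mathbf 1\{c=\ell(p)\}/A$ on $\Theta_\gamma$.

By (S3), $J$ is stochastically smaller than $N$. The pair $(\xi,J)$ can therefore be drawn given $N$, independently of the annotations, so that $J\le N$. Returning $c$ with probability $1/K+(U_c-\bar U)/(2KB)$ gives (1) with $\kappa=1/(2KAB)$.

### Step 2: (b) implies (c) and (d)

Part (c) holds with the statistic $M$ of Proposition 1. For (d), take two units and reject with probability
$$\tfrac12+\tfrac12(T_1-T_2)(\mathbf 1\{V_1=0\}-\mathbf 1\{V_2=0\}).$$
Its expectation is $1/2+\kappa\,\mathrm{Cov}(T,\mathbf 1\{L=0\})$.

### Step 3: Unique continuation

**Lemma S3.** *Suppose that the series (2) diverges. Let*
$$f(s)=\sum_{m\ge0}\mathbb P(N=m)\sum_{j=0}^mb_{mj}\binom mjs^j(1-s)^{m-j},\qquad|b_{mj}|\le1 .$$
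*If $f$ vanishes on $[0,s_0]$ for some $s_0>0$, then $f$ vanishes on $[0,1]$.*

**Proof.** If $N$ is bounded, $f$ is a polynomial. So assume that $h$ is finite. Fix $0<a\le\min\{s_0/2,1/4\}$, and let $f_m$ be the sum of the terms with index below $m$. For $z=x+iy$ with $a\le x\le1-a$, we have $|z|+|1-z|\le1+y^2/a$. Consequently,
$$|f_m(z)|\le e^{my^2/a}\ \text{ for such }z,\qquad|f-f_m|\le e^{-h(m)}\ \text{ on }[0,1]. \tag{S4}$$

I use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Suppose that a polynomial has modulus at most $A\ge1$ on the disc $|z-x|\le r$ and at most $\epsilon\le1$ on $[x-r,x]$. Then its modulus is at most $\epsilon^{1/5}A$ on $[x,x+r/2]$. Indeed, in the unit disc slit along $[-1,0]$, the harmonic measure of the slit at $u\in(0,1/2]$ is $1-(4/\pi)\arctan\sqrt u>1/5$.

For $H\ge1$, let
$$m(H)=\min\{m:h(m)\ge H\},\qquad r(H)=\min\Bigl\{a,\ \sqrt{aH/(20\,m(H))}\Bigr\}.$$
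Suppose that $H\ge100$, $x\in[2a,1-2a]$, and $|f|\le e^{-H}$ on $[0,x]$. By (S4), $|f_{m(H)}|$ is at most $2e^{-H}$ on $[x-r(H),x]$. It is at most $e^{H/20}$ on the disc of radius $r(H)$ around $x$. Therefore
$$|f|\le2e^{-H/5+H/20}+e^{-H}\le e^{-H/10}\quad\text{on }[0,\ x+r(H)/2]. \tag{S5}$$

Next I show that the steps in (S5) have infinite total length. Put $H_k=10^k$. We have
$$\sqrt{h(m)}\le1+\sqrt{10}\sum_{k\ge0}\sqrt{H_k}\,\mathbf 1\{m\ge m(H_k)\},\qquad\sum_{m\ge m'}m^{-3/2}\le\frac3{\sqrt{m'}} .$$
The divergence of (2) thus implies $\sum_k\{H_k/m(H_k)\}^{1/2}=\infty$, and hence $\sum_kr(H_k)=\infty$.

Given $k_0\ge2$, choose $k_1$ with $\sum_{k_0<k\le k_1}r(H_k)>2$. Start at $x=2a$, where the hypothesis of (S5) holds for every $H$. Apply (S5) with $H_{k_1},H_{k_1-1},\dots$ until $x$ passes $1-2a$. This gives $|f|\le e^{-H_{k_0}}$ on $[0,1-2a]$. Let $k_0\to\infty$ and then $a\to0$. Continuity of $f$ completes the proof. ∎

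### Step 4: If (a) fails, then (c) and (d) fail

Take $n$ units, and let $h^*$ be the function $h$ for their total number of annotations. A union bound gives $h^*(nm)\ge h(m)-\log n$. Hence (2) also diverges for $h^*$.

Fix a bounded statistic and a population. For $s\in[0,1]$, replace $p(\cdot)$ by
$$p^s(\cdot)=(1-s)\mathbf e_0+s\,p(\cdot),$$
and let $f(s)$ be the resulting expectation of the statistic. Each annotation can be generated by tossing an independent $s$-coin, drawing from $p(\boldsymbol Y)$ on heads and reporting $0$ on tails. Given the total number of annotations and the tosses, the expectation of the statistic is bounded and free of $s$. So a positive multiple of $f-f(0)$ has the form in Lemma S3.

For $s\le(1-\gamma)/2$, every $p^s(\boldsymbol Y)$ lies in $\Theta_\gamma$ and has plurality $0$. These populations have $L\equiv0$, so they satisfy the null hypothesis and have $\mathbb E[L]=0$. A statistic as in (c) or (d) makes $f$ constant on this interval, and Lemma S3 gives $f(1)=f(0)$. In case (c), every population would have $\mathbb E[L]=0$. In case (d), every population would have the null rejection probability. Both are contradictions. ∎

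## S3 Proof of Theorem 2

Put $I=-\frac12\log(1-\gamma^2)$ and fix $\zeta\in(0,I)$. Constants may depend on $K$, $\gamma$ and $\zeta$.

*Lower bound.* Consider $p=((1+\gamma)/2,(1-\gamma)/2,0,\dots,0)$ and the vector with its first two entries exchanged. With $m$ annotations, the average of the two error probabilities of any rule is at least half the sum, over sequences, of the smaller of the two likelihoods. The sequences with $\lfloor m/2\rfloor$ zeros show that this is at least
$$c\,e^{-mI}/(m+1)\ge c'e^{-m(I+\zeta)}.$$
For a preassigned $\eta$-accurate protocol, Jensen's inequality gives $\eta\ge c'\exp\{-(I+\zeta)\mathbb E[N]\}$.

*Upper bound.* Let $Q(p)$ be the distribution of the plurality of $m$ annotations, with ties broken uniformly. Regard each $Q_c$ as a homogeneous polynomial on $\mathbb C^K$. A sequence contributes to $Q_c$ only if $c$ occurs at least as often as any other category $l$. Thus, for $c\ne l$ and $|z_l|\ge|z_c|$,
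$$|Q_c(z)|\le\Bigl(2\sqrt{|z_lz_c|}+\sum_{j\ne l,c}|z_j|\Bigr)^m .$$
At $z=p\in\Theta_\gamma$ with $l=\ell(p)$, the expression in parentheses is
$$1-\frac{(p_l-p_c)^2}{p_l+p_c+2\sqrt{p_lp_c}}\le1-\frac{\gamma^2}{1+\sqrt{1-\gamma^2}}=e^{-I}.$$
The compact sets $\{p\in\Theta_\gamma:\ell(p)=l\}$ therefore have disjoint complex neighborhoods $O_l$, independent of $m$, on which $|Q_c|\le e^{-m(I-\zeta)}$ for all $c\ne l$.

Choose smooth functions $\chi_l$ that equal one on these compact sets and have compact support in $O_l\cap\mathbb R^K$. Put
$$F=\sum_l\chi_l\sum_{c\ne l}Q_c\,(\mathbf e_l-\mathbf e_c).$$
Then $F(p)=\mathbf e_{\ell(p)}-Q(p)$ on $\Theta_\gamma$. By Cauchy's estimates, all derivatives of $F$ up to order $K+3$ are at most $Ce^{-m(I-\zeta)}$. Hence
$$F_c(x)=\int a_c(\xi)e^{i\xi\cdot x}d\xi,\qquad|a_c(\xi)|\le Ce^{-m(I-\zeta)}w(\xi),$$
where $w$ is the probability density proportional to $(1+\|\xi\|_\infty)^{-K-3}$.

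Draw $\xi\sim w$ and apply Lemma S1 with $v=i\xi$ and $\lambda=1+\|\xi\|_\infty^2$. Put
$$U_c=\mathrm{Re}\{a_c(\xi)e^{\lambda(\rho-1)}\mathcal E/w(\xi)\}.$$
Then $\mathbb E_p[U]=F(p)$. By (S1), $|U_c|\le Ce^{-m(I-\zeta)}$ and $\mathbb E[J]\le C$.

Apply Lemma S2 with $m=(I-\zeta)^{-1}\log(1/\eta)+O(1)$, and dilute to level $\eta$. The resulting exact protocol is preassigned, and $\mathbb E[N]\le m+C$. Let $\zeta\to0$ in both bounds. ∎

## S4 Proof of Theorem 3

*Upper bound.* Constants depend only on $K$, and $\delta<1/3$. The base protocol asks two coders and returns their answer if they agree. Otherwise it returns the answer of a third. Its expected cost on $\Gamma_\delta$ is at most $2+2\delta$, and its output distribution is
$$Q_c(p)=p_c^2+p_c\Bigl(1-\sum_jp_j^2\Bigr).$$

For each $l$, use the coordinates $x^{(l)}=(p_c/\delta)_{c\ne l}\in\mathbb R^{K-1}$ on the simplex. The difference $\mathbf e_l-Q(p)$ vanishes to second order at $\mathbf e_l$. Therefore
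$$\mathbf 1\{c=l\}-Q_c(p)=\delta^2P_{lc}(x^{(l)}),$$
where $P_{lc}$ is a polynomial of degree at most three whose coefficients are bounded uniformly in $\delta$.

Fix a smooth function $\chi$ with compact support in $\{\sum_jx_j<2\}$ that equals one on $\{x\ge0:\sum_jx_j\le1\}$. Fourier inversion gives
$$\chi(x)\,e^{\sum_jx_j}P_{lc}(x)=\int a_{lc}(\xi)e^{i\xi\cdot x}d\xi,\qquad|a_{lc}(\xi)|\le Cw(\xi),$$
where $w$ is the density on $\mathbb R^{K-1}$ proportional to $(1+\|\xi\|_2)^{-K-2}$. For $p\in\Gamma_\delta$, we have $\chi(x^{(l)})=\mathbf 1\{l=\ell(p)\}$. It follows that
$$\mathbf 1\{c=\ell(p)\}-Q_c(p)=\delta^2\sum_l\int a_{lc}(\xi)\exp\Bigl\{\sum_{j\ne l}\frac{i\xi_j-1}{\delta}\,p_j\Bigr\}d\xi .$$

Draw $l$ uniformly and $\xi\sim w$. Apply Lemma S1 with
$$v_l=0,\qquad v_j=\frac{i\xi_j-1}{\delta}\ \ (j\ne l),\qquad\lambda=\frac{1+\|\xi\|_2^2}{2\delta},\qquad\rho=1 .$$
The choice $\rho=1$ is allowed because, with $u=2/(1+\|\xi\|_2^2)$,
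$$|1+v_j/\lambda|^2=1-2u+u^2(1+\xi_j^2)\le1 .$$
Put $U_c=K\delta^2\,\mathrm{Re}\{a_{lc}(\xi)\mathcal E/w(\xi)\}$. Then $\mathbb E_p[U]=\mathbf e_{\ell(p)}-Q(p)$, $|U_c|\le C\delta^2$, and $\mathbb E[J]\le C/\delta$.

For small $\delta$, Lemma S2 gives an exact protocol with $\epsilon=C'\delta^2$. Its expected cost is at most $2+2\delta+C\epsilon/\delta=2+O(\delta)$. Dilution to a level $\eta\ge\epsilon$ multiplies the cost by $\kappa/(1-\epsilon)$, which proves the upper bound.

*Lower bound.* For an exact protocol, put $u_m(l,c)=\mathbb P_{\mathbf e_l}(N=m,V=c)$. Fix $l\ne c$ and let $p=(1-\delta)\mathbf e_l+\delta\mathbf e_c$. Count only those runs that read nothing but $l$, or that read a single $c$ and stop. By exactness,
$$\sum_mu_m(l,c)=\mathbb P_p(V=c)\ge\sum_m(1-\delta)^mu_m(l,c)+\delta\,u_1(c,c).$$
Since $1-(1-\delta)^m\le m\delta$, this gives $u_1(c,c)\le\mathbb E_{\mathbf e_l}[N;V=c]$. Therefore
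$$\sum_l\mathbb E_{\mathbf e_l}[N]\ge\sum_c\bigl\{\mathbb E_{\mathbf e_c}[N;V=c]+u_1(c,c)\bigr\}\ge2\sum_c\mathbb P_{\mathbf e_c}(N\ge1,V=c).$$
The probability of $\{N=0,V=c\}$ does not depend on $p$, so by (1) it is at most $(1-\kappa)/K$. Each probability in the last sum is thus at least $\kappa$, and some $\mathbf e_l$ has expected cost at least $2\kappa$. ∎

## S5 Proof of Theorem 4

I use two published results, stated as Theorems 1 and 3 in Jain et al. (2022). Let $p\in\Theta_0$ have positive entries.

1. Every $\delta$-accurate protocol on $\Theta_0$ satisfies $\mathbb E_p[N]\ge\log\{1/(2.4\delta)\}/D(p)$. This is due to Shah et al. (2020).
2. The rule PPR-1v1 is $\delta$-accurate on $\Theta_0$, and its expected cost satisfies $\tau(p,\delta)\sim\log(1/\delta)/D(p)$ as $\delta\to0$.

The first result is the claimed lower bound. For the construction, let $\eta$ be small and put $\delta=(\eta/C_K)^{1/2}$. For any $p\in\Theta_0$, independent runs of PPR-1v1 return independent labels whose distribution lies in $\Gamma_\delta$ and has plurality $\ell(p)$. Feed these labels to the protocol of Theorem 3.

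The output is exact at level $\eta$ on $\Theta_0$. Whether a run is started depends only on earlier runs and auxiliary randomness. Wald's identity therefore bounds the expected cost by
$$(2+C_K\delta)\,\tau(p,\delta)=(1+o(1))\log(1/\eta)/D(p).$$
Larger levels follow by dilution. ∎

## S6 Proof of Theorem 5

Constants depend only on $\gamma$. Code labels and annotations as $\pm1$, and let $S_m=X_1+\dots+X_m$. Write a coder's accuracy as $(1+\tanh\theta)/2$. The model is then $\theta\in[\theta_0,\infty]$, where $\tanh\theta_0=\gamma$.

### Step 1: The ordinary problem

This step rederives the classical optimum, keeping the remainder that Step 2 needs.

Wald's rule with threshold $k$ stops when $|S_m|=k$ and returns the sign. By the gambler's ruin formulas, it has
$$\mathbb E[LV]=\tanh(k\theta),\qquad\mathbb E[N]=k\tanh(k\theta)/\tanh\theta .$$
Its error and its cost are both largest at $\theta_0$, where they equal
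$$\eta_k=\frac1{1+e^{2k\theta_0}},\qquad w_k=\frac{k\tanh(k\theta_0)}\gamma .$$
The points $(\eta_k,w_k)$, $k\ge0$, lie on the graph of the convex function $x\mapsto(1-2x)\log\{(1-x)/x\}/(2\theta_0\gamma)$. Let $W$ be their piecewise linear interpolation. Randomizing between adjacent thresholds shows that $\mathsf C_\le\le W$.

Let $\eta\in(\eta_{k+1},\eta_k]$, and define
$$\Lambda=\frac{w_{k+1}-w_k}{\eta_k-\eta_{k+1}},\qquad d_s=w_s+\Lambda\eta_s-w_k-\Lambda\eta_k\quad(s=0,1,\dots).$$
By convexity, $d_s\ge0$, and $d_k=d_{k+1}=0$. As $s\to\infty$,
$$w_{s+1}-w_s\to1/\gamma,\qquad\eta_s-\eta_{s+1}\sim(1-e^{-2\theta_0})e^{-2s\theta_0}.$$
Hence $k\asymp\log(1/\eta)$ and $\Lambda\asymp1/\eta$. Also, $d_{s+1}-d_s\ge(1-e^{-2\theta_0})/\gamma-o(1)$ uniformly over $s\ge k+1$. For $s\le k/2$, we have $\Lambda\eta_s\ge ce^{k\theta_0}$, whereas $w_k+\Lambda\eta_k=O(k)$. So for small $\eta$,
$$d_s\ge c\,(s-k-1)_+\ \text{ for all }s,\qquad d_s\ge\Lambda\eta_s/2\ \text{ for }s\le k/2. \tag{S6}$$

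Now let $L$ be uniform on $\pm1$ and $\theta=\theta_0$. Consider any $\eta$-accurate protocol with $\mathbb E[N]<\infty$. The posterior mean of $L$ at stopping is $\tanh(\theta_0S_N)$, so Wald's identity gives
$$\mathbb E[N]=\mathbb E[LS_N]/\gamma=\mathbb E[w_{|S_N|}].$$
Let $A=\{VS_N<0\}$ be the event that the output opposes the majority. Then
$$\eta\ge\mathbb P(V\ne L)=\mathbb E[\eta_{|S_N|}]+\mathbb E[\tanh(\theta_0|S_N|);A]\ge\mathbb E[\eta_{|S_N|}]+\gamma\,\mathbb P(A).$$
Since $W(\eta)+\Lambda\eta=w_k+\Lambda\eta_k$, the excess cost satisfies
$$\Pi:=\mathbb E[N]-W(\eta)\ \ge\ \mathbb E[d_{|S_N|}]+\Lambda\gamma\,\mathbb P(A)\ \ge\ 0. \tag{S7}$$
In particular, $\mathsf C_\le=W$.

### Step 2: Lower bound

Suppose that the protocol is exact. Let $G_m=LS_m-\gamma m$, which is a martingale when $L$ is included in the filtration. I first show that
$$\mathbb E[G_N;V\ne L]=0. \tag{S8}$$
For $u>0$, the stopped likelihood ratio of $\theta_0+u$ to $\theta_0$ is
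$$\mathcal R_u=\exp\bigl[uLS_N-N\{\log\cosh(\theta_0+u)-\log\cosh\theta_0\}\bigr].$$
Almost sure termination gives $\mathbb E[\mathcal R_u]=1$, and exactness gives $\mathbb E[\mathcal R_u-1;V\ne L]=0$. The inequality $(\sqrt x-1)^2\le x-1-\log x$ and Wald's identity give
$$\mathbb E[(\sqrt{\mathcal R_u}-1)^2]\le-\mathbb E[\log\mathcal R_u]\le u^2\,\mathbb E[N]/2 .$$
Now write
$$\frac{\mathcal R_u-1}u=\frac{2(\sqrt{\mathcal R_u}-1)}u+\frac{(\sqrt{\mathcal R_u}-1)^2}u .$$
As $u\downarrow0$, the first term is bounded in $L^2$ and tends almost surely to $G_N$. The second tends to zero in $L^1$. The sum thus converges to $G_N$ in $L^1$, which proves (S8).

We may assume that $\Pi$ is below a small constant, since otherwise the lower bound holds. By (S6) and (S7),
$$\mathbb P(A)\le C\Pi\eta,\qquad\mathbb P(-k/2\le LS_N\le0)\le2\,\mathbb E[\eta_{|S_N|};|S_N|\le k/2]\le C\Pi\eta .$$
The event $A'=\{V\ne L,\ LS_N>0\}$ is contained in $A$. Since $\mathbb P(V\ne L)=\eta$, it follows that
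$$\mathbb P(V\ne L,\ LS_N<-k/2)\ge\eta/2 .$$
Because $G_N\le LS_N$, equation (S8) now forces
$$\mathbb E[G_N;A']\ge k\eta/4. \tag{S9}$$

Let $\sigma$ be the minimum of $N$ and the first time at which $LS_m=k+1$. Then $G_\sigma\le k+1$. Wald's first and second identities, together with (S6) and (S7), give
$$\mathbb E[(G_N-G_\sigma)^2]\le\mathbb E[N-\sigma]=\frac{\mathbb E[LS_N-LS_\sigma]}\gamma\le\frac{\mathbb E[(|S_N|-k-1)_+]}\gamma\le C\Pi .$$
By (S9) and the Cauchy–Schwarz inequality,
$$k\eta/4\le(k+1)\mathbb P(A)+\{C\Pi\,\mathbb P(A)\}^{1/2}\le C\Pi\,(k\eta+\sqrt\eta).$$
Since $k\sqrt\eta\to0$, we conclude that $\Pi\ge ck\sqrt\eta$. The worst-case cost is at least $\mathbb E[N]$, so the lower bound follows.

### Step 3: Upper bound

Huber (2016, Theorem 1) proves the following. Let $b>1$ and $\epsilon'\in(0,1)$ be known. From a coin with unknown probability $q\le(1-\epsilon')/b$, one can simulate a coin with probability $bq$ using at most $9.5\,b/\epsilon'$ tosses on average.

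Let $k$ be large and $0<\epsilon\le1/2$. I construct a protocol that is exact at level $(1+\epsilon)\eta_k$. Define $\theta_1<\theta_0$ by
$$\tanh(k\theta_1)=1-2(1+\epsilon)\eta_k .$$
Taking log odds shows that $\theta_0-\theta_1\asymp\epsilon/k$.

Put $z=\operatorname{sech}^2\theta$, which is twice the probability that two coders disagree. Let $z_0$ and $z_1$ be its values at $\theta_0$ and $\theta_1$. Then $z\le z_0$ and $1-z_0/z_1\ge c\epsilon/k$. Apply Huber's factory with $b=2/z_1$ to the disagreement indicators of fresh pairs of coders. It yields a coin with probability $z/z_1$ at an expected cost of at most $Ck/\epsilon$ annotations.

The generating function of the Catalan numbers gives
$$e^{-2\theta}=\sum_{m\ge1}\frac1{m+1}\binom{2m}m\Bigl(\frac z4\Bigr)^m .$$
So $\coth(k\theta)=1+2\sum_{j\ge1}e^{-2jk\theta}$ is a power series in $z\in[0,1)$ with nonnegative coefficients. As in power-series factories (Nacu and Peres, 2005; Mendo, 2019), normalize its terms at $z_1$ to obtain the distribution of an integer $J\ge0$. Then
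$$\mathbb E[(z/z_1)^J]=\frac{\tanh(k\theta_1)}{\tanh(k\theta)},\qquad\mathbb E[J]=\frac k{\tanh\theta_1\,\sinh(2k\theta_1)}\le Ck\eta_k,$$
where the second formula comes from differentiating the first at $z=z_1$.

The protocol is as follows.

1. Run Wald's rule with threshold $k$.
2. Draw $J$, and toss $J$ independent coins with probability $z/z_1$ using fresh annotations.
3. If all show heads, return the label from the first step. Otherwise return a uniform label.

It has $\mathbb E[LV]=\tanh(k\theta_1)$ for either label and every $\theta\ge\theta_0$, so it is exact at level $(1+\epsilon)\eta_k$. Its expected cost is at most $w_k+Ck^2\eta_k/\epsilon$.

Given a small $\eta$, write $\eta/(1+\epsilon)$ as a convex combination of adjacent values $\eta_k$ and $\eta_{k+1}$. Mix the two corresponding protocols with the same weights. The mixture is exact at level $\eta$. The slope of $W$ on $[\eta/(1+\epsilon),\eta]$ is $O(1/\eta)$ in absolute value, so the expected cost is at most
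$$W\Bigl(\frac\eta{1+\epsilon}\Bigr)+\frac{C\eta\log^2(1/\eta)}\epsilon\ \le\ W(\eta)+C\epsilon+\frac{C\eta\log^2(1/\eta)}\epsilon .$$
Taking $\epsilon=\sqrt\eta\log(1/\eta)$ completes the proof. ∎
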